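\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\std}{\boldsymbol{\sigma}}
\newcommand{\Naive}{\mathsf{Naive}}
\newcommand{\Linear}{\mathsf{Linear}}
\newcommand{\IL}{\mathsf{IgnoreLarge}}
\newcommand{\Outlier}{\mathsf{Outlier}}
\newcommand{\Opt}{\mathsf{Opt}}

\title{Tight Bounds for Noisy Reward Selection\\ with Ordinal Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We must choose one of $n$ boxes, whose nonnegative rewards are i.i.d.\ from an unknown distribution, after seeing each reward corrupted by Gaussian noise of its own variance. Azizzadenesheli, Dang, Mehta, Psomas and Zhang showed that if an unknown fraction $c$ of the boxes satisfies their small noise condition, a simple policy earns a $c^2/20$ fraction of the expected maximum reward. That policy uses only two rankings: one of the variances and one of the observations. We determine how far its guarantee can be improved.

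For fixed $c$ and $n\to\infty$, the best possible fraction is exactly $4c/(4+c)$. It is attained by a policy that sees the observations and the ranking of the variances, and it cannot be beaten even with knowledge of the distribution and the variances. If the observations too are replaced by their ranking, no single policy guarantees $\Omega(c)$ for all $c$. For nondecreasing $h:(0,1]\to(0,1]$, such a policy can guarantee $\Omega(c\,h(c))$ if and only if
\[
\int_0^1\frac{h(c)}{\ln(e/h(c))}\,\frac{dc}{c}<\infty .
\]
With $n$ boxes, the loss relative to a guarantee of $c$ is $\Theta(\ln n/\ln\ln n)$ at the worst $c$.
\end{abstract}

\section{Introduction}

Imagine choosing among $n$ closed boxes whose rewards $x_1,\dots,x_n\ge0$ were sampled independently from a distribution $\D$ that you do not know. Each box carries a label $y_i$, equal to $x_i$ plus centered Gaussian noise of standard deviation $\sigma_i$, and you keep the reward of the one box you choose. The problem goes back to Bax et al.~\cite{BKMR}, for whom the boxes are ads and the labels are predictions of varying reliability.

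Azizzadenesheli et al.~\cite{ADMPZ} compare policies for this problem with a prophet, who earns the expected maximum $\E[\D_{n:n}]$. They show that $\Naive$, which takes the largest label, can be ruined by a few very noisy boxes. Their remedy, $\IL$, sorts the boxes so that $\sigma_1\le\dots\le\sigma_n$ and applies $\Naive$ to a prefix of uniformly random length. It earns at least $\frac{c^2}{20}\E[\D_{n:n}]$ whenever
\begin{equation}\label{eq:small}
\sigma_{cn}\le \frac{\E[\D_{cn:cn}]}{5\sqrt{2\ln n}}.
\end{equation}
The policy is not told $c$, and it cannot read $c$ off the noise levels, because~\eqref{eq:small} involves $\D$.

As noted in~\cite{ADMPZ}, $\IL$ needs only the order of the $\sigma_i$. It also needs only the order of the $y_i$, so it is unaffected if all labels pass through an unknown increasing distortion. What is the best guarantee under~\eqref{eq:small}? How much of it survives when one or both lists of numbers are replaced by rankings?

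\subsection{Our contribution}

The table gives our answers, as fractions of the prophet's reward under~\eqref{eq:small}. The first two rows and the last are for fixed $c$ and $n\to\infty$, with $c<1$ in the last. In the other two rows, $h:(0,1]\to(0,1]$ is nondecreasing and one policy must work for all $c$ and $n$.

\begin{center}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lll}
\hline
Policy & Best guarantee & Theorems\\
\hline
sees $\D$, the $\sigma_i$ and the $y_i$ & $4c/(4+c)$ & \ref{thm:clair}, \ref{thm:outlier}\\
sees the $y_i$ and the order of the $\sigma_i$ & $4c/(4+c)$ & \ref{thm:clair}, \ref{thm:outlier}\\
sees only the two orders & $\Omega(c\,h(c))$ iff $\int_0^1\frac{h(c)}{\ln(e/h(c))}\frac{dc}{c}<\infty$ & \ref{thm:complower}, \ref{thm:compupper}\\
runs $\Naive$ on a random prefix & $\Omega(c\,h(c))$ iff $\int_0^1h(c)\frac{dc}{c}<\infty$ & \ref{thm:prefix}\\
sees the $y_i$, nothing about the $\sigma_i$ & $\Theta(1/n)$ & \ref{thm:blind}\\
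\hline
\end{tabular}
\end{center}

In Section~\ref{sec:clair} we construct instances on which even a clairvoyant policy, one that knows $\D$, cannot beat $4c/(4+c)$. In Section~\ref{sec:outlier} we match this without knowing $\D$, $c$ or the values of the $\sigma_i$. We find the exact ratio for every constant in place of the $5$ in~\eqref{eq:small}. It is positive precisely when that constant exceeds $1$.

Our main lower bound, in Section~\ref{sec:complower}, applies to every randomized policy that only compares observations, even one that knows the $\sigma_i$ exactly. No such policy guarantees $\Omega(c)$, or even $\Omega(c/\ln(e/c))$, for all $c$. The instances consist of groups of boxes with vastly different noise levels. A rare reward that dwarfs the noise of its group is evident from the numbers. In the ranking it is merely the top of its group, and every group has a top. The policy therefore has to guess a group.

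In Section~\ref{sec:compupper} we show that this lower bound is tight for every $h$. The matching policy uses the \emph{lowest} observations to find the places where the noise rises. Where it rises quickly, comparisons can certify a large reward. Where it rises slowly, there are few groups to guess from. This beats every choice of random prefix. For instance, as $c\to0$, comparisons can guarantee the order
\[
\frac{c}{\ln(1/c)\,(\ln\ln\ln(1/c))^{p}}
\]
if and only if $p>1$. For random prefixes the same statement holds with $\ln\ln$ in place of $\ln\ln\ln$.

Finally, for monotone hazard rate (MHR) rewards, \cite{ADMPZ} obtain the ratio $c^2/576$ under a condition on only $n^c$ boxes. For fixed $c$, large $n$ and known $\sigma_i$, we show that the best ratio under that condition lies between $0.94c$ and $c$. We also find the exact noise level at which it vanishes (Theorem~\ref{thm:mhr}).

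\subsection{Related Work}

The closest work is~\cite{ADMPZ}, from which we take the model, the small noise conditions, the random prefix idea and Lemma~\ref{lem:scale}. To our knowledge, its guarantees under these conditions have not been improved. Its negative results for small noise concern $\Naive$ and linear policies, whereas ours apply to all policies with given information. Mahdian et al.~\cite{MMW} study adversarial rewards and additive regret, and subtract from each observation an offset computed from its known noise law. The rules in Lemma~\ref{lem:basic}(c) and Theorem~\ref{thm:mhr} also subtract offsets, and are standard lower confidence bounds. Empirical Bayes methods for selecting many units under unequal noise are studied in~\cite{GK,CH}, and online selection with noisy observations in~\cite{KP}. The role of $\sqrt{2\ln n}$ as the level below which very sparse Gaussian means are hidden is classical; see~\cite{DJ}.

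Comparisons are often as good as numbers in selection problems. This holds for the i.i.d.\ prophet inequality with an unknown distribution~\cite{CDFS}, and for online problems with ordinal objectives and a large enough range of values~\cite{GST}. On the other hand, rank-based stopping rules are suboptimal for Pareto rewards~\cite{KGP}. In our problem the gap between numbers and comparisons is unbounded.

\section{Preliminaries}

Let $n\ge2$ and $t=\sqrt{2\ln n}$. The rewards $X_1,\dots,X_n$ are i.i.d.\ from a distribution $\D$ on $[0,\infty)$ with finite positive mean; atoms are allowed. The observations are $Y_i=X_i+\sigma_iZ_i$, where the $Z_i$ are standard normal and independent of each other and of the rewards. We write $X,Z$ for a generic pair. Except in Section~\ref{sec:blind}, boxes are numbered so that $0\le\sigma_1\le\dots\le\sigma_n$. Let $\D_{k:k}$ be the maximum of $k$ draws from $\D$, and let $B_k=\E[\D_{k:k}]$.

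\paragraph{Policies and benchmarks}
The expected reward of a possibly randomized policy $A$ is $R_A(\D,\std)$. The prophet earns $B_n$. The clairvoyant policy $\Opt_\D$ maximizes $\E[X_i\mid Y_i]$. An \emph{order-only} policy sees $(y_1,\dots,y_n)$ and nothing else, so it learns about $\std$ directly only through the numbering. A \emph{comparison} policy sees only the outcomes of all comparisons between the $y_i$. A \emph{prefix} policy draws $K$ from a distribution that depends only on $n$, and runs $\Naive$ on boxes $1,\dots,K$. Each of these three classes contains the next.

\paragraph{Small noise and guarantees}
\begin{definition}
An instance $(\D,\std)$ is \emph{$(k,s)$-small} if $t\sigma_k\le sB_k$. It is \emph{$k$-small} if this holds with $s=1/5$. The \emph{guarantee} $G_A(n,k)$ is the infimum of $R_A(\D,\std)/B_n$ over $k$-small instances with $n$ boxes.
\end{definition}
Thus~\eqref{eq:small} says that the instance is $cn$-small. The optimal ratio will turn out to be
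\[
\rho(c,s)=\frac{c(1-s)}{1-s+cs}\quad\text{for }s<1,\qquad \rho(c,s)=0\quad\text{for }s\ge1 .
\]
In particular, $\rho(c,1/5)=4c/(4+c)$.

\begin{definition}
A \emph{profile} is a nondecreasing function $h:(0,1]\to(0,1]$. A policy $A$ \emph{meets $h$ at $n$} if $G_A(n,k)\ge\frac kn\,h(\frac kn)$ for all $1\le k\le n$. We set
\[
\psi(u)=\frac{u}{\ln(e/u)},\qquad \Psi_n(h)=\int_{1/n}^1\psi(h(c))\,\frac{dc}{c},\qquad \Psi(h)=\lim_{n\to\infty}\Psi_n(h).
\]
\end{definition}
On $(0,1]$, the function $\psi(u)/u$ is nondecreasing and $\psi(u)/u^2$ is nonincreasing. Hence $\psi$ is increasing, and
\begin{equation}\label{eq:psi}
u^2\le\psi(u)\le u,\qquad \lambda^2\psi(u)\le\psi(\lambda u)\le\lambda\psi(u)\qquad\text{for }u,\lambda\in(0,1].
\end{equation}

\subsection{Technical Lemmas}

We use the standard estimates $\Pr[Z>\beta t]=n^{-\beta^2+o(1)}$ for fixed $\beta>0$, and $\Pr[\max_i|Z_i|>t]=o(1)$. We also use Chebyshev's inequality for a sum $V$ of independent indicators:
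\begin{equation}\label{eq:cheb}
\Pr[V<m]\le 2/m\ \text{ if }\E[V]\ge2m,\qquad \Pr[V\ge m]\le2/m\ \text{ if }\E[V]\le m/2 .
\end{equation}

\begin{lemma}\label{lem:scale}
For integers $a,b\ge1$ and $\theta\ge0$, we have $\E[(\D_{a:a}-\theta)^+]\ge\min\{1,\frac ab\}\,\E[(\D_{b:b}-\theta)^+]$.
\end{lemma}
\begin{proof}
Lemma~2 of~\cite{ADMPZ} states that the expected maximum of $a$ i.i.d.\ nonnegative variables, divided by $a$, is nonincreasing in $a$. For $a\le b$, apply it to $(X-\theta)^+$. The case $a>b$ is immediate.
\end{proof}

\begin{lemma}\label{lem:basic}
Consider a $(k,s)$-small instance with $s<1$ and $k\ge cn$, and let $S=\E[(\D_{k:k}-sB_k)^+]$.
\begin{enumerate}
\item[(a)] $S\ge(1-s)B_k$ and $S\ge\rho(c,s)B_n$.
\item[(b)] For $K\le k$, $\Naive$ on the first $K$ boxes earns at least $B_K-sB_k$.
\item[(c)] The policy $\Linear_t$, which maximizes $y_i-t\sigma_i$, earns at least $S-o(1)B_k$, where the $o(1)$ depends only on $n$.
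\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first bound follows by dropping the positive part. Lemma~\ref{lem:scale} gives $B_n\le sB_k+S/c$. The ratio $S/(sB_k+S/c)$ increases with $S$ and equals $\rho(c,s)$ at $S=(1-s)B_k$.

(b) The reward is at least $\max_{i\le K}Y_i-\max_{i\le K}\sigma_iZ_i$. The first term has mean at least $B_K$. The second has mean at most $\sigma_k\sqrt{2\ln K}\le sB_k$.

(c) Let $i^*$ maximize $X_i$ over $i\le k$. If every $Z_i\le t$, the selected box $I$ satisfies $X_I\ge Y_I-t\sigma_I\ge X_{i^*}-sB_k-\sigma_k|Z_{i^*}|$. This event is independent of the rewards, and $X_I\ge0$. So the expected reward is at least $(1-o(1))S-\sigma_k$, where $S\le B_k$ and $\sigma_k\le B_k/t$.
\end{proof}

\begin{lemma}\label{lem:drown}
Fix $n$, $k$ and $\D$. If the boxes $i>k$ have a common, sufficiently large noise level $\sigma'$, they contribute at most $2\E[\D]$ to the expected reward of any policy.
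\end{lemma}
\begin{proof}
If $|f|\le1$ and $x\ge0$, then $|\E f(x+\sigma'Z)-\E f(\sigma'Z)|\le\min\{2,x/\sigma'\}$. Therefore, for $i>k$,
\[
\E\big|\E[X_i\mid Y_i]-\E[\D]\big|=\sup_{|f|\le1}\mathrm{Cov}(X_i,f(Y_i))\le\E\big[|X-\E[\D]|\min\{2,X/\sigma'\}\big],
\]
which tends to $0$ as $\sigma'\to\infty$. The contribution is at most $\E[\max_{i>k}\E[X_i\mid Y_i]]$, and this tends to $\E[\D]$.
\end{proof}

\section{Negative results for clairvoyant policies}\label{sec:clair}

We start with a bound that applies to every policy. The distribution has two nonzero values. The smaller is almost always present in some box, but is hidden by the noise. The larger is easy to recognize, but so rare that the chance of finding it is proportional to the number of usable boxes.

\begin{theorem}\label{thm:clair}
Fix $c\in(0,1]$, $s>0$ and $\varepsilon>0$. For all large $n$, there is a $(\lceil cn\rceil,s)$-small instance with
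\[R_{\Opt_\D}(\D,\std)\le(\rho(c,s)+\varepsilon)B_n .\]
\end{theorem}
\begin{proof}
Let $k=\lceil cn\rceil$, and fix $0<v<\theta<\min\{s,1\}$ and $a>1-v$. Let $\D$ equal $v$ with probability $p=(\ln n)/n$, equal $an/c$ with probability $n^{-2}$, and equal $0$ otherwise. Then $\E[\D]\to0$, $B_k\to v+a>1$ and $B_n\to v+a/c$. Give the first $k$ boxes noise $\sigma=s/t$, and give the rest the noise of Lemma~\ref{lem:drown}. For large $n$ this instance is $(k,s)$-small, and the boxes $i>k$ contribute $o(1)$.

Among the first $k$ boxes, the value $an/c$ contributes at most $k\cdot n^{-2}\cdot an/c=a+o(1)$. Now consider the value $v$. The probability that some $i\le k$ has $X_i=v$ and $Y_i>\theta$ is at most $np\Pr[Z>(\theta-v)t/s]=o(1)$. For $y\le\theta$, Bayes' rule gives
\[
\Pr[X_i=v\mid Y_i=y]\le\frac{p}{\Pr[X=0]}\exp\Big(\frac{2vy-v^2}{2\sigma^2}\Big)\le2p\exp\Big(\frac{\theta^2}{2\sigma^2}\Big)=2p\,n^{\theta^2/s^2}=o(1).
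\]
So any policy selects a box $i\le k$ of value $v$ with probability $o(1)$. The ratio is therefore at most $a/(v+a/c)+o(1)$. Take $v$ close to $\min\{s,1\}$ and $a$ close to $1-v$.
\end{proof}

\section{Negative results for policies with limited information}

\subsection{Warm-up: No information about the noise}\label{sec:blind}

A uniformly random box earns $B_1\ge B_n/n$. Without the order of the noise levels, nothing does substantially better.

\begin{theorem}\label{thm:blind}
Fix $c\in(0,1)$ and let $n$ be large. Suppose the boxes are unsorted, and the policy $A$ sees only $\D$ and the observations. Then there is an instance with at least $cn$ noiseless boxes on which $R_A(\D,\std)\le O\big(\frac1{(1-c)n}\big)B_n$.
\end{theorem}
\begin{proof}
Let $\D$ be uniform on $[0,1]$ with probability $1/n$ and $0$ otherwise, so that $B_n=\Omega(1)$. Let $\lambda=(1-c)/2$. Draw the $\sigma_i$ independently: with probability $\lambda$ let $\sigma_i=1/|Z_i'|$ for a fresh standard normal $Z'_i$, and otherwise let $\sigma_i=0$. The noise of a noisy box then has the Cauchy density $g(y)=1/(\pi(1+y^2))$.

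Given $X_i=0$, the density of $Y_i$ at $y\ne0$ is $\lambda g(y)$. Given $X_i>0$, it is at most $2\pi g(y)$, because $2\pi g\ge1$ on $[0,1]$ and $g(y-x)\le3g(y)$ for $x\in[0,1]$. Hence $\E[X_i\mid Y_i]\le2\pi/(\lambda(n-1))$ almost surely. This bounds the reward of $A$ averaged over $\std$. With probability at least $1/2$, the vector $\std$ has at least $cn$ zeros. For one such vector the reward is at most twice the bound.
\end{proof}

\subsection{Negative results for comparison policies}\label{sec:complower}

\begin{theorem}\label{thm:complower}
Let $h$ be a profile, and let $A$ be a comparison policy, which may additionally be given $\std$.
\begin{enumerate}
\item[(a)] If $A$ meets $h$ at $n$, then $\Psi_n(h)\le13$.
\item[(b)] If $\liminf_{n\to\infty}G_A(n,\lceil cn\rceil)\ge c\,h(c)$ for every fixed $c\in(0,1]$, then $\Psi(h)\le4$.
\end{enumerate}
\end{theorem}

Part (b) shows that the obstruction persists when a constant fraction of the boxes has small noise.

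We use one noise vector and several distributions. Fix integers $0=k_0<k_1<\dots<k_m=n$, a small $p>0$, and $\Lambda\ge5t/p$. Group $j$ is $\Gamma_j=\{k_{j-1}+1,\dots,k_j\}$. Set
\[
\sigma^*_i=\Lambda^{2j}\quad\text{for }i\in\Gamma_j,\qquad
\D_j=\begin{cases}\Lambda^{2j+1}&\text{with probability }p,\\0&\text{otherwise.}\end{cases}
\]
Since $\E[\D_j]\ge5t\Lambda^{2j}$, the instance $(\D_j,\std^*)$ is $k_j$-small. Doing well on one of these instances comes at the expense of the others.

\begin{lemma}\label{lem:budget}
For every policy $A$ as in Theorem~\ref{thm:complower} and all $0=k_0<\dots<k_m=n$,
\[
\sum_{j=1}^m\frac{n\,G_A(n,k_j)-k_{j-1}-1}{k_j}\le2 .
\]
\end{lemma}
\begin{proof}
For a vector $z$ with distinct nonzero coordinates, define a ranking $\pi(z)$ of the boxes from top to bottom. First come the boxes with $z_i>0$ in $\Gamma_m,\Gamma_{m-1},\dots,\Gamma_1$, and then those with $z_i<0$ in $\Gamma_1,\dots,\Gamma_m$. Boxes of the same group are ordered by $z_i$. The \emph{pattern} of a group is the order of its coordinates together with the number of positive ones. The patterns determine $\pi(z)$.

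Let $\mathbf Z=(Z_1,\dots,Z_n)$, and let $\mathbf Z^{i}$ be $\mathbf Z$ with coordinate $i$ replaced by $+\infty$. Under $\D_j$, condition on box $i$ being the only one with a nonzero reward. With probability tending to $1$ as $\Lambda\to\infty$, the ranking of the observations is
\begin{equation}\label{eq:limit}
\pi(\mathbf Z^i)\ \text{ if } i\in\Gamma_j,\qquad\qquad \pi(\mathbf Z)\ \text{ if } i>k_j .
\end{equation}
Indeed, $Y_i=\Lambda^{2j}(\Lambda+Z_i)$ in the first case, and $Y_i=\sigma_i^*(Z_i+O(1/\Lambda))$ in the second.

For fixed $\Lambda$, the policy is a randomized map from rankings to boxes, and the map is the same for all $j$. Let $q_j=\Pr[A(\pi(\mathbf Z))\in\Gamma_j]$, so that $\sum_jq_j=1$. Put $d=|\Gamma_j|$. Under $\mathbf Z$, a pattern of $\Gamma_j$ with $r$ positive coordinates has probability $\frac1{d!}\binom dr2^{-d}$. Under $\mathbf Z^i$ with $i\in\Gamma_j$, it has probability zero unless $i$ comes first and $r\ge1$. In that case it has probability $\frac1{(d-1)!}\binom{d-1}{r-1}2^{-(d-1)}$, which is larger by the factor $2r\le2k_j$. The patterns of the other groups are independent of this one and have the same law in both cases. Therefore
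\[
\sum_{i\in\Gamma_j}\Pr[A(\pi(\mathbf Z^i))=i]\le2k_jq_j,\qquad\text{while}\qquad\sum_{i>k_j}\Pr[A(\pi(\mathbf Z))=i]\le1 .
\]
If the only nonzero reward is in a box $i\le k_{j-1}$, we bound the probability of selecting it by $1$. Two or more nonzero rewards occur with probability at most $n^2p^2$. By~\eqref{eq:limit},
\[
R_A(\D_j,\std^*)\le p\Lambda^{2j+1}\big(k_{j-1}+2k_jq_j+1+n^2p+\delta_\Lambda\big),
\]
where $\delta_\Lambda\to0$ as $\Lambda\to\infty$, uniformly in $A$. The prophet earns at least $p\Lambda^{2j+1}n(1-np)$. Hence
\[
(1-np)\,n\,G_A(n,k_j)-k_{j-1}-1\le2k_jq_j+n^2p+\delta_\Lambda .
\]
Divide by $k_j$ and sum over $j$. Then let $\Lambda\to\infty$, and finally $p\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complower}]
(a) Let $K_1=n$, $h_r=h(K_r/n)$ and $K_{r+1}=\lfloor h_rK_r/4\rfloor$, and let $K_m$ be the last positive term. For $r<m$ we have $K_{r+1}\ge h_rK_r/8$ and $K_{r+1}+1\le h_rK_r/2$. Also $K_m<4/h_m$.

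Apply Lemma~\ref{lem:budget} to $K_m<\dots<K_1$. The term of $K_r$ is at least $h_r/2$ for $r<m$, and at least $h_m-1$ for $r=m$. So $\sum_rh_r\le6$. The points $K_r/n$ cut $[1/n,1]$ into intervals. The interval with right endpoint $K_r/n$ has $\frac{dc}c$-measure at most $\ln(8/h_r)\le\ln8\cdot\ln(e/h_r)$, and $h\le h_r$ on it. Thus $\Psi_n(h)\le\ln8\cdot\sum_rh_r\le13$.

(b) Let $c_1=1$ and $c_{r+1}=c_rh(c_r)/2$, so that $c_r\to0$. Fix $m$, apply Lemma~\ref{lem:budget} to $\lceil c_mn\rceil<\dots<\lceil c_1n\rceil$, and let $n\to\infty$. This gives $\sum_{r\le m}h(c_r)/2\le2$. Since $m$ is arbitrary,
\[
\Psi(h)\le\sum_r\psi(h(c_r))\ln\frac2{h(c_r)}\le\sum_rh(c_r)\le4.\qedhere
\]
\end{proof}

\subsection{Negative results for prefix policies}

Lemma~\ref{lem:budget} concedes every reward that lies in an earlier group. A prefix policy does not get these rewards for free, and it obeys a stricter condition.

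\begin{theorem}\label{thm:prefix}
If a prefix policy meets a profile $h$ at $n$, then $\int_{1/n}^1h(c)\frac{dc}c\le10$. Conversely, if this integral is at most $1$, some prefix policy meets $\frac3{40}h$ at $n$. Moreover, $G_{\IL}(n,k)\le\frac12(k/n)^2+O(1/n)$.
\end{theorem}
\begin{proof}
Use the construction above with singleton groups and the distribution $\D_k$. Suppose the only nonzero reward is in a box $i\le k$. In the limit $\Lambda\to\infty$, it is selected exactly when $i\le K$ and $Z_l<0$ for all $k<l\le K$. The success probabilities for $i>k$ again sum to at most $1$. Letting $p\to0$ gives
\[
n\,G_A(n,k)\le1+\E\big[\min\{K,k\}\,2^{-(K-k)^+}\big].
\]
For uniform $K$, this is the claim about $\IL$. In general, dividing by $k^2$ and summing gives
\[
\sum_{k=1}^n\frac{h(k/n)}k\le2+\E\Big[\sum_{k\ge K}\frac K{k^2}+\sum_{k<K}2^{k-K}\Big]\le5.
\]
Since $\ln\frac k{k-1}\le\frac2k$ for $k\ge2$, the integral is at most $10$.

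For the converse, take $K=2^j\le n$ with probability $\frac14h(\min\{1,2^{j+1}/n\})$, and put any remaining probability on $K=1$. This is feasible, since the probabilities sum to at most $\frac14(2+1/\ln2)<1$. On a $k$-small instance with $2^j\le k<2^{j+1}$, the length $2^j$ has probability at least $h(k/n)/4$. By Lemmas~\ref{lem:scale} and~\ref{lem:basic}(b), it earns at least $B_k/2-B_k/5\ge\frac3{10}\cdot\frac knB_n$.
\end{proof}

\section{Matching algorithms for selecting a box}

\subsection{An optimal order-only policy}\label{sec:outlier}

When $\std$ is known, Lemma~\ref{lem:basic} shows that $\Linear_t$ matches Theorem~\ref{thm:clair}. This is consistent with the lower bound for linear policies in~\cite{ADMPZ}, which assumes small noise for only $n^{1/5626}$ boxes. We now reach the same ratio without the values of $\std$.

For large $n$, let $Q=\lceil\ln n\rceil$, $L=\lfloor n/Q\rfloor$, $N=\lfloor L/Q\rfloor$, $m=Q^2$ and $\eta=Q^{-1/4}$. Split the first $QL$ boxes into $Q$ consecutive blocks of length $L$. The last $N$ boxes of each block are its \emph{scouts}, and the others are its \emph{candidates}. Let $T_j$ be the $m$-th largest observation among the scouts of block $j$.

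\begin{itemize}
\item $\Outlier$: Draw $j_0$ uniformly from $\{1,\dots,\lceil\sqrt Q\rceil\}$ and flag all scouts of block $j_0$. In each block $j$, flag every candidate with $y_i>(1+\eta)T_j$. Return the flagged box with the largest observation.
\end{itemize}

A flagged candidate will owe almost none of its observation to noise. If the best candidate is not flagged, then similar observations are common, and block $j_0$ supplies a substitute.

\begin{theorem}\label{thm:outlier}
Fix $c\in(0,1]$ and $s\in(0,1)$. As $n\to\infty$, uniformly over $(\lceil cn\rceil,s)$-small instances,
\[R_{\Outlier}(\D,\std)\ge(\rho(c,s)-o(1))B_n.\]
\end{theorem}
\begin{proof}
Let $k=\lceil cn\rceil$, $u=t\sigma_k\le sB_k$ and $\Delta=\eta t/2$. Call a block \emph{early} if it lies within the first $k$ boxes. For large $n$, block $j_0$ is always early. The early blocks contain $(1-o(1))k$ candidates. Let $i^*$ be the first of these with the largest reward, and let $M=X_{i^*}$.

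Let $\tau_j$ be the noise level of the first scout of block $j$. Let $q(\sigma,p)$ be an upper $p$-quantile of $X+\sigma Z^+$, so that $\Pr[X+\sigma Z^+>q]\le p\le\Pr[X+\sigma Z^+\ge q]$. Set
\[
a_j=q(\tau_j,4m/N),\qquad \bar a=q(\sigma_k,m/(2N)).
\]
Since $X\ge0$ and $\Pr[Z>t/2]>4m/N$, we have $a_j\ge\tau_jt/2$. Equivalently, $\tau_j\Delta\le\eta a_j$.

\emph{The scouts.} With probability $1-o(1)$, all of the following hold:
\begin{enumerate}
\item[(i)] $T_j\ge a_j$ for every block $j$;
\item[(ii)] $T_j\le\bar a$ for every early block $j$;
\item[(iii)] some scout $i$ of block $j_0$ has $Z_i\ge0$ and $X_i+\sigma_kZ_i\ge\bar a$;
\item[(iv)] every scout has $Z_i\le t$.
\end{enumerate}
To see this, note that $\Pr[Z\ge0,\ X+\sigma Z\ge a]\ge\frac12\Pr[X+\sigma Z^+\ge a]$ for all $\sigma\ge0$ and $a$. So the expected number of scouts of block $j$ with $Y_i\ge a_j$ is at least $2m$. In an early block, the expected number with $Y_i>\bar a$ is at most $m/2$. By~\eqref{eq:cheb}, (i) or (ii) fails with probability at most $4Q/m$. Statement (iii) fails with probability at most $e^{-m/4}$, and (iv) with probability $o(1)$. These events are independent of $M$.

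\emph{The candidates.} For a candidate $i$ of block $j$, let $F_i$ be the event that $Y_i>(1+\eta)a_j$ and $Z_i>\Delta$. Since $\sigma_i\le\tau_j$, it implies $X_i+\tau_j(Z_i-\Delta)>a_j$. The normal density satisfies $\phi(z+\Delta)\le e^{-\Delta^2/2}\phi(z)$ for $z\ge0$. Hence $\Pr[F_i]\le e^{-\Delta^2/2}\cdot4m/N$, and
\[
\sum_i\Pr[F_i]\le O(Q^4)\,e^{-\Omega(\sqrt Q)}=o(1).
\]
Let $F$ be the event that $|Z_{i^*}|>\Delta$ or that some $F_i$ with $i\ne i^*$ occurs. It contains every $F_i$. When $i\neq i^*$, $M$ equals the largest reward among the early candidates other than $i$, and that maximum is independent of $F_i$. Also $Z_{i^*}$ is independent of $M$. Therefore
\[
\E[M\mathbf 1_F]\le\Big(\Pr[|Z|>\Delta]+\sum_i\Pr[F_i]\Big)\E[M]=o(B_k).
\]

\emph{The selected box.} Assume (i)--(iv), and that $F$ does not occur. Let $I$ be the selected box, and put $r'=t\tau_{j_0}$ and $r=t\sigma_{j_0L}$, so that $r'\le r\le u$. The scout in (iii) shows that $Y_I\ge0$ and $Y_I\ge\bar a-(u-r')$. If $i^*$ is flagged, then $Y_I\ge Y_{i^*}\ge0$. Otherwise $Y_{i^*}\le(1+\eta)\bar a$ by (ii). In both cases,
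\[
Y_I\ge\frac{Y_{i^*}}{1+\eta}-(u-r')\ge(1-\eta)M-\eta u-(u-r').
\]
If $I$ is a candidate of block $j$, then (i) and the failure of $F_I$ give $\sigma_IZ_I\le\tau_j\Delta\le\eta a_j\le\eta Y_I$. If $I$ is a scout, then $\sigma_IZ_I\le r$. In both cases,
\[
X_I\ge(1-\eta)Y_I-r\ge M-u-2\eta M-\eta u-(r-r').
\]
The noise levels are sorted, so the differences $r-r'$ sum to at most $u$ over the choices of $j_0$. Thus $\E[r-r']\le u/\sqrt Q$. Since $X_I\ge0$ always, we obtain
\[
\E[X_I]\ge\E[(M-sB_k)^+]-o(B_k)\ge\E[(\D_{k:k}-sB_k)^+]-o(B_k),
\]
using Lemma~\ref{lem:scale} in the last step. Lemma~\ref{lem:basic}(a) completes the proof.
\end{proof}

\subsection{An optimal comparison policy}\label{sec:compupper}

The only step of $\Outlier$ that goes beyond comparing observations is the multiplication by $1+\eta$. Theorem~\ref{thm:complower} shows that some such step is necessary. We now show that, up to a constant, that theorem is the only constraint on comparison policies.

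\begin{theorem}\label{thm:compupper}
There is an absolute constant $\kappa>0$ such that, for every $n\ge2$ and every profile $h$ with $\Psi_n(h)\le1$, some comparison policy meets $\kappa h$ at $n$.
\end{theorem}

\begin{corollary}
For a profile $h$, there is a comparison policy that meets a fixed positive multiple of $h$ at every $n$ if and only if $\Psi(h)<\infty$. Moreover, with the supremum taken over comparison policies,
\[
\sup_A\ \min_{1\le k\le n}\frac{G_A(n,k)}{k/n}=\Theta\Big(\frac{\ln\ln n}{\ln n}\Big).
\]
For every comparison policy $A$ and all large $n$, there are a $k$ and a $k$-small instance on which $\Linear_t$, and hence $\Opt_\D$, earns $\Omega(\ln n/\ln\ln n)$ times as much as $A$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:complower} and~\ref{thm:compupper}, using~\eqref{eq:psi} to rescale $h$. For the displayed rate, note that a constant profile $h\equiv\eta$ has $\Psi_n(h)=\psi(\eta)\ln n$. The last claim follows because $\Linear_t$ earns at least $(\frac45-o(1))\frac knB_n$, by Lemmas~\ref{lem:scale} and~\ref{lem:basic}.
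\end{proof}

We first handle $k\ge n^{0.99}$, and then reduce the general case to this one.

\begin{lemma}\label{lem:core}
There is an absolute constant $\kappa'>0$ such that, for every $n\ge2$ and every profile $h$ with $\Psi_n(h)\le1$, some comparison policy earns at least $\kappa'h(k/n)B_k$ on every $k$-small instance, for all $k\ge n^{0.99}$.
\end{lemma}

For bounded $n$ it suffices to select box $1$, so assume that $n$ is large. Let
\[
j_0=\lfloor0.99\log_2n\rfloor-1,\qquad J=\lfloor\log_2n\rfloor-1,\qquad N=2^{j_0-1}=\Theta(n^{0.99}).
\]
For $j_0\le j\le J$, the \emph{scouts of level $j$} are the first $N$ even-numbered boxes in $(2^j,2^{j+1}]$. Among their observations, let $\ell_j$ be the smallest, $\ell'_j$ the $\lceil n^{0.74}\rceil$-th smallest, and $T_j$ the $\lceil n^{0.03}\rceil$-th largest. A pair of levels $a<b$ is a \emph{jump} if $\ell'_b<\ell_a$.

We divide the levels into \emph{epochs}. Let $b_0=j_0$, and let $b_{r+1}$ be the least level $b>b_r$ such that $(b_r,b)$ is a jump. If there is none, set $b_{r+1}=J+1$ and stop. Epoch $r$ consists of the levels from $b_r$ to $e_r=b_{r+1}-1$. To weight the epochs, define
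\[
H_d=\max\big\{2^{-d},\,h(\min\{1,2^{1-d}\})\big\}\quad(0\le d\le J-j_0),\qquad w_j=\psi\big(H_{\lfloor(J-j)/2\rfloor}\big).
\]
Let $W_r=1$ for $r\le1$, and $W_r=\sum_{j=b_{r-2}}^{e_r}w_j$ for $r\ge2$. Comparing the terms with $d\ge2$ to the integral over $[2^{1-d},2^{2-d}]$ gives $\sum_d\psi(H_d)\le4+\Psi_n(h)/\ln2$. Hence $\sum_jw_j\le11$. Each $w_j$ appears in at most three of the $W_r$, so $\sum_rW_r\le35$.

The policy runs one of the following four rules, each with probability $1/4$. All four use only comparisons.
\begin{enumerate}
\item Return box $1$.
\item Run $\Naive$ on the first $N$ boxes.
\item \emph{Guess.} Draw an epoch $r$ with probability proportional to $W_r$, and run $\Naive$ on the odd boxes $i\le2^{e_r}$.
\item \emph{Certify.} Flag an odd box $i$ if there is a jump $(a,b)$ with $b<J$, $i\le2^a$ and $y_i>T_{b+1}$. Return the flagged box with the largest observation, or box $1$ if there is none.
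\end{enumerate}

Fix a $k$-small instance with $k\ge n^{0.99}$. Write $B=B_k$ and $u_j=t\sigma_{2^j}$. The next lemma shows that jumps track the noise, except in two cases that rules 1 and 2 will cover.

\begin{lemma}\label{lem:jumps}
Suppose $\E[\D]\le B/200$ and $\Pr[X>0.4B]\le n^{-0.98}$. With probability $1-o(1)$ over the scouts, the following hold for all levels $j$ and $a<b$.
\begin{enumerate}
\item[(i)] $T_j\le0.4B+u_{j+1}$.
\item[(ii)] If $(a,b)$ is a jump and $b<J$, then $u_a\le0.6\,T_{b+1}+0.02B$.
\item[(iii)] If $(a,b)$ is not a jump and $u_{a+1}\le0.2B$, then $u_b\le0.43B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a box \emph{low} if $X_i\le0.01B$. By Markov's inequality, each box is low with probability at least $1/2$. The table counts scouts of a single level.
\begin{center}
\begin{tabular}{lll}
\hline
Property & Expected number & Number required\\
\hline
low and $Z_i\le-0.99t$ & $n^{0.0099+o(1)}$ & at least $1$\\
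low and $Z_i\le-0.49t$ & $n^{0.7499+o(1)}$ & at least $\lceil n^{0.74}\rceil$\\
$Z_i<-0.51t$ & $n^{0.7299+o(1)}$ & fewer than $\lceil n^{0.74}\rceil$\\
$Z_i\ge0.97t$ & $n^{0.0491+o(1)}$ & at least $\lceil n^{0.03}\rceil$\\
$X_i>0.4B$ & at most $n^{0.01}$ & fewer than $\lceil n^{0.03}\rceil$\\
\hline
\end{tabular}
\end{center}
By Chebyshev's inequality, each requirement fails with probability $n^{-\Omega(1)}$. So with probability $1-o(1)$, they all hold at all $O(\ln n)$ levels, and every scout has $|Z_i|\le t$. A scout of level $j$ has $u_j\le t\sigma_i\le u_{j+1}$ and $X_i\ge0$. It follows that
\begin{align*}
-u_{j+1}&\le\ell_j\le0.01B-0.99u_j,\\
-0.51u_{j+1}&\le\ell'_j\le0.01B-0.49u_j,\\
0.97u_j&\le T_j\le0.4B+u_{j+1}.
\end{align*}
The last line contains (i). If $\ell'_b<\ell_a$, then $0.99u_a\le0.51u_{b+1}+0.01B$, and $u_{b+1}\le T_{b+1}/0.97$ gives (ii). If $\ell'_b\ge\ell_a$, then $0.49u_b\le u_{a+1}+0.01B$, which gives (iii).
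\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
If $\E[\D]>B/200$, rule 1 earns $\Omega(B)$. If $\Pr[X>0.4B]>n^{-0.98}$, then $B_N\ge(0.4-o(1))B$. Since $N\le k$, rule 2 then earns $\Omega(B)$ by Lemma~\ref{lem:basic}(b).

In the remaining case, condition on any outcome of the scouts for which the conclusions of Lemma~\ref{lem:jumps} hold. This fixes the jumps, epochs and thresholds, and does not affect the odd boxes. Condition also on $|Z_i|\le t$ for all odd $i$, which does not affect their rewards. These events have total probability $1-o(1)$.

Define the level $j^*$ by $2^{j^*+1}\le k<2^{j^*+2}$, and let $r$ be its epoch. Note that $u_j\le0.2B$ for all $j\le j^*+1$.

\emph{Guess earns $\Omega(W_rB)$.} Either $e_r=b_r$, or $(b_r,e_r)$ is not a jump. Since $b_r\le j^*$, we have $u_{e_r}\le0.43B$ in both cases, by (iii) in the second. So $\Naive$ on the odd boxes $i\le2^{e_r}$ loses at most $0.86B$ against the best of them. There are at least $2^{j^*-1}>k/8$ such boxes. By Lemma~\ref{lem:scale}, it earns at least $\frac18(B-0.86B)$. Epoch $r$ is drawn with probability at least $W_r/35$.

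\emph{If $r\ge2$, Certify earns $\Omega(2^{b_{r-2}-j^*}B)$.} By (ii), every flagged box $i$ has noise $\sigma_iZ_i\le0.6Y_i+0.02B$, and so $X_i\ge0.4Y_i-0.02B$. Now consider the jump $(a,b)=(b_{r-2},b_{r-1})$. We have $b+1\le b_r\le j^*$, so $b<J$, and $T_{b+1}\le0.6B$ by (i).

Let $M$ be the largest reward among the odd boxes $i\le2^a$. If $M>0.8B$, the box holding it has observation at least $M-0.2B>T_{b+1}$, and is flagged. The selected box then has reward at least $0.4(M-0.2B)-0.02B\ge0.4(M-0.8B)$. There are $2^{a-1}>2^{a-j^*}k/8$ odd boxes $i\le 2^a$. By Lemma~\ref{lem:scale}, the expected reward is at least $0.4\cdot\frac18\,2^{a-j^*}\cdot0.2B$.

\emph{One of the two bounds is large.} Let $d=J-j^*$ and $H=H_d$. Since $k/n<2^{1-d}$, we have $H\ge h(k/n)$. Let $g=\lfloor\log_2(1/H)\rfloor$, which is at most $d$. There are three cases.
\begin{itemize}
\item If $r\le1$, then $W_r=1\ge H$.
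\item If $r\ge2$ and $j^*-b_{r-2}<g$, then $2^{b_{r-2}-j^*}\ge H$.
\item If $r\ge2$ and $j^*-b_{r-2}\ge g$, the sum defining $W_r$ includes the $g+1$ levels from $j^*-g$ to $j^*$. Each has $J-j\le2d$, and so $w_j\ge\psi(H)$, because $H_0\ge H_1\ge\cdots$. Since $\ln(e/H)\le2(g+1)$, we get $W_r\ge H/2$.
\end{itemize}
In every case, Guess or Certify earns $\Omega(HB)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compupper}]
Let $n_0=n$ and $n_{i+1}=\lfloor n_i^{0.99}\rfloor$, stopping when the sequence reaches $1$. Let $\eta=h(n^{-0.01})$. From $\Psi_n(h)\le1$ and~\eqref{eq:psi}, we get $\eta^2\le\psi(\eta)\le100/\ln n$. For $i\ge1$ with $n_i\ge2$, put
\[
\eta_i=\frac{\eta}{100}\sqrt{\frac{\ln n}{\ln n_i}}\ \ge\ \frac{\eta}{100}\cdot0.99^{-i/2}.
\]
Then $\eta_i\le1/(10\sqrt{\ln2})<1$, and~\eqref{eq:psi} gives $\psi(\eta_i)\le\frac{\ln n}{\ln n_i}\cdot\frac{\psi(\eta)}{100}\le\frac1{\ln n_i}$. So Lemma~\ref{lem:core} applies to the first $n_i$ boxes with the constant profile $\eta_i$. Call the resulting policy $A_i$, and let $A_0$ be the policy for all $n$ boxes and the profile $h$. Run $A_i$ with probability $\frac12(1-\sqrt{0.99})\,0.99^{i/2}$. With the remaining probability, which is at least $1/2$, return box $1$.

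Consider a $k$-small instance. If $k=1$, we earn at least $B_1/2$. Otherwise $n_{i+1}<k\le n_i$ for some $i$. Then $k\ge n_i^{0.99}$, and the first $n_i$ boxes form a $k$-small instance because $\ln n_i\le\ln n$. If $i=0$, then $A_0$ contributes $\Omega(h(k/n)B_k)$. If $i\ge1$, then $A_i$ contributes $\Omega(0.99^{i/2}\eta_iB_k)=\Omega(\eta B_k)$, and $\eta\ge h(k/n)$. Finally, $B_k\ge\frac knB_n$.
\end{proof}

\subsection{MHR distributions}

A distribution with density $f$ and distribution function $F$ is MHR if $f/(1-F)$ is nondecreasing. The small noise condition of~\cite{ADMPZ} for these distributions is the case $s=1/18$ of
\begin{equation}\label{eq:mhr}
\sigma_k\le\frac{sB_k}{\sqrt{2\ln k}},\qquad k=\lceil n^c\rceil .
\end{equation}
For general distributions, Theorems~\ref{thm:clair} and~\ref{thm:outlier} place the critical noise level at $s=1$. Here it is $s=2$.

\begin{theorem}\label{thm:mhr}
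Fix $c\in(0,1]$ and $s>0$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $s<2$, the policy that maximizes $y_i-\sigma_i\sqrt{2\ln i+4\ln\ln n}$ earns at least $\big((1-s/2)^2c-o(1)\big)B_n$ on every MHR instance satisfying~\eqref{eq:mhr}.
\item[(b)] There are instances with exponential rewards satisfying~\eqref{eq:mhr} on which $\Opt_\D$ earns at most $\big((1-s^2/4)^+c+o(1)\big)B_n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mhr}. The distributions in Section~\ref{sec:complower} are not MHR, and we leave open whether comparison policies can guarantee $\Omega(c)$ for MHR rewards under~\eqref{eq:mhr}.

\appendix
\section{Proof of Theorem~\ref{thm:mhr}}\label{app:mhr}

\begin{proof}[Proof of (a)]
Choose $b$ with $\Pr[X>b]=1/k$. The function $-\ln\Pr[X>x]$ is convex and vanishes at $0$. Hence $\Pr[X>\theta b]\ge k^{-\theta}$ for $0\le\theta\le1$, and $\Pr[X>\theta b]\le k^{-\theta}$ for $\theta\ge1$. For $m\ge k$, it follows that
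\[
B_m\le\frac{b\ln m}{\ln k}+m\int_{b\ln m/\ln k}^\infty k^{-x/b}\,dx=\frac{b(\ln m+1)}{\ln k}.
\]
So $B_k\le(1+o(1))b$ and $B_n\le(1/c+o(1))b$.

Call the quantity maximized by the policy the \emph{score}. The probability that some box has a score above its reward is at most $\sum_{i\le n}1/(i\ln^2n)=o(1)$. Let $\theta=1-s^2/4$ and fix $\beta\in(0,s/2)$. A box has $X_i>\theta b$ and $Z_i>\beta\sqrt{2\ln k}$ with probability at least $k^{-\theta-\beta^2-o(1)}$. Since $\theta+\beta^2<1$, with probability $1-o(1)$ one of the first $k$ boxes does. Its score is at least
\[
\theta b-(1-\beta+o(1))\,\sigma_k\sqrt{2\ln k}\ge\big(\theta-s(1-\beta)-o(1)\big)b .
\]
So with probability $1-o(1)$, the selected reward is at least this large. As $\beta\to s/2$, the coefficient $\theta-s(1-\beta)$ tends to $(1-s/2)^2$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\D$ be exponential with mean $1$, so that $B_m=\ln m+O(1)$. Give the first $k$ boxes noise $\sigma=sB_k/\sqrt{2\ln k}$, so that $\sigma^2=(s^2/2+o(1))\ln k$. Give the rest the noise of Lemma~\ref{lem:drown}, so that they contribute at most $2$.

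For $i\le k$, the posterior of $X_i$ given $Y_i=y$ is the normal law with mean $y-\sigma^2$ and variance $\sigma^2$, conditioned to be nonnegative. Its mean increases with $y$, and is at most $y-\sigma^2+\sigma$ when $y\ge\sigma^2$. So it is at most $(y-\sigma^2)^++\sigma$ for all $y$. With $\lambda=1-1/\ln k$, Jensen's inequality gives
\begin{align*}
\E\Big[\max_{i\le k}(Y_i-\sigma^2)^+\Big]&\le\frac1\lambda\ln\Big(1+k\,\E\big[e^{\lambda(Y_1-\sigma^2)}\big]\Big)\\
&=\frac1\lambda\ln\Big(1+k\ln k\cdot e^{\sigma^2(\lambda^2/2-\lambda)}\Big)=\big((1-s^2/4)^++o(1)\big)\ln k .
\end{align*}
The claim follows, since $\sigma=o(\ln k)$ and $\ln k=(c+o(1))B_n$.
\end{proof}

\end{document}
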